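# Exact worst-case rates of three-sequence momentum with a variable metric for nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Momentum-accelerated stochastic quasi-Newton methods couple an aggressive step size $\lambda$ with a conservative step size $\beta$. Their existing nonconvex guarantees require the gap $\lambda-\beta$ to vanish with the iteration count or the epoch length. We ask how large a fixed ratio $\lambda/\beta$ can be. For matrices with prescribed spectral bounds, we find an explicit exponent $p$ such that the worst-case sum of the first $K$ squared gradient norms has exact order $\sum_{k\le K}k^{2p}$. As the ratio grows, the method passes from complexity $\varepsilon^{-2}$, through every slower polynomial complexity, to divergence. If $\kappa$ is the ratio of the spectral bounds, small steps guarantee convergence exactly when $\lambda/\beta<1+6\sqrt\kappa/(\sqrt\kappa-1)^2$. The same formula gives sharp nonconvex learning-rate limits for Schedule-Free gradient descent. We also show that restarting from the aggressive iterate every $q$ steps lowers the admissible gap to order $q^{-1/2}$, and that storing the momentum between the two loops of L-BFGS removes the restriction on the ratio.

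**Keywords:** nonconvex optimization; stochastic quasi-Newton; three-sequence momentum; worst-case analysis; variance reduction

**Mathematics Subject Classification:** 65K05, 90C26, 90C53

## 1. Introduction

We study the minimization of a smooth, possibly nonconvex, finite sum

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1.1}$$

Stochastic quasi-Newton methods for (1.1) multiply a gradient estimate by an inverse-Hessian approximation $H_k$. Damped limited-memory BFGS (L-BFGS) updates keep the eigenvalues of $H_k$ in an interval $[\underline\mu,\bar\mu]$ [1]. The SVRG [2, 3] and SARAH/SPIDER [4, 5] estimators control the gradient noise. Momentum can be added through the three-sequence scheme of Ghadimi and Lan [6],

$$z_k=(1-\alpha_{k+1})y_k+\alpha_{k+1}x_k,\qquad x_{k+1}=x_k-\lambda d_k,\qquad y_{k+1}=z_k-\beta d_k,\tag{1.2}$$

where $x_0=y_0$ and $d_k$ is $H_k$ times an estimate of $\nabla f(z_k)$. If $\lambda=\beta$, the three sequences coincide, so all momentum comes from the gap $\lambda-\beta$.

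The nonconvex analyses of this scheme make that gap vanish. The first-order results in [6, 7] and the quasi-Newton result of Zhang et al. [8] take $\lambda_k/\beta_k=1+O(\alpha_k)$. Recently, Wang et al. [9] introduced a free constant $c$ through the rule $\lambda_k\le c(1+\alpha_{k+1})\beta_k$, and considered $1<c\le5/4$. Their algorithm therefore permits a fixed ratio. Their condition (5.34), however, forces $\lambda-\beta=O(1/q)$ for constant steps and epochs of length $q$. This raises the question answered here: *how large can the fixed ratio $\lambda/\beta$ be, and what happens beyond that value?*

The closest fixed-ratio results concern the Schedule-Free method [10]. It is related to accelerated schemes [11] and is an instance of (1.2). Following [12, 13], Chae and Kim [14] proved the rate $O(1/K)$ for its squared gradient norm when $H_k=I$ and $\lambda\le1/L$, where $L$ is the smoothness constant. Song et al. [15] showed divergence on quadratics when $\beta>2/L$. These results do not cover the range in between, nor a changing metric.

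Our results are the following.

- We determine the worst-case rate of (1.2) up to a constant factor, including the critical cases (Theorems 4.1 and 4.2). It has two thresholds, and the exponent varies continuously between them.
- With a variable metric, a ratio that is too large cannot be repaired by smaller steps. The ratio $5/4$ admits divergent runs as soon as $\bar\mu/\underline\mu\ge674$.
- Schedule-Free gradient descent with its usual parameter $0.9$ keeps the rate $O(1/K)$ for $\lambda L<40/7$. It loses this rate at $40/7$ and can diverge at $80/11$. The quadratic stability limit is $20$.
- Below the first threshold, variance reduction retains its usual oracle complexities. With the restart rule of [9], the admissible gap has exact order $q^{-1/2}$. A rearrangement of the two-loop recursion allows every ratio.

The upper bound combines the two-point inequality of Taylor et al. [16] with a sector inequality, in the spirit of [17]. The kinetic term in our Lyapunov function is of the kind used in [13, 14]. The lower bound uses piecewise quadratic interpolation as in [18]. It also correlates the scaling with the sign of the gradient, an idea familiar from the counterexample to Adam [19].

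Section 2 fixes the assumptions, and Section 3 reduces the scheme to two sequences. Section 4 proves the matching bounds. Section 5 treats variance reduction, restarts, and the rearranged method.

## 2. Preliminaries

Throughout, $0<\beta<\lambda$ are constant and $\alpha_{k+1}=r/(k+r)$ with $r>0$. The choice in [6, 8, 9] is $r=2$. We write

$$c=\frac\lambda\beta,\qquad \omega=r(c-1),\qquad h_-=\beta L\underline\mu,\qquad h_+=\beta L\bar\mu,\qquad \kappa=\frac{\bar\mu}{\underline\mu}.$$

**Definition 2.1.** *A run of length $K$ is $\varepsilon$-stationary if $K^{-1}\sum_{k<K}\mathbb E\|\nabla f(z_k)\|^2\le\varepsilon^2$. Its oracle cost is the number of component gradients evaluated.*

**Assumption 2.1.** *Each $\nabla f_i$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$. We put $\Delta=f(x_0)-f^*$.*

**Assumption 2.2.** *Each $H_k$ is symmetric with $0\prec\underline\mu I\preceq H_k\preceq\bar\mu I$. It may depend on everything observed up to and including iteration $k$.*

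**Assumption 2.3.** *Either $h_-+h_+\le2$, or $h_-=h_+<2$.*

Assumptions 2.1 and 2.2 are always in force. Assumption 2.3 restricts only the conservative step, and it implies $h_+<2$.

Unless stated otherwise, $C$ denotes a positive constant that depends only on $r,c,h_-,h_+$ and may change between lines. Replacing $(f,H_k)$ by $(f/L,LH_k)$ leaves the iterates unchanged, so **we take $L=1$ in all proofs**. We use the standard bound $\|\nabla f(z)\|^2\le2(f(z)-f^*)$. Define

$$\Psi(g,g^+,s)=\tfrac12\langle g+g^+,s\rangle+\tfrac14\|s\|^2-\tfrac14\|g^+-g\|^2 .$$

**Lemma 2.1.** (i) *If $\nabla f$ is $1$-Lipschitz, then $f(z+s)-f(z)\le\Psi(\nabla f(z),\nabla f(z+s),s)$.*

(ii) *Let $g,g^+,s$ be real with $|g^+-g|<s$, and let $\epsilon>0$. There is a $1$-Lipschitz $C^\infty$ function on $[0,s]$ that equals $g$ near $0$, equals $g^+$ near $s$, and has integral at least $\Psi(g,g^+,s)-\epsilon$.*

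*Proof.* Part (i) is from [16]. The function $\phi=\frac12\|\cdot\|^2-f$ is convex with $2$-Lipschitz gradient, so

$$\phi(z+s)\ge\phi(z)+\langle\nabla\phi(z),s\rangle+\tfrac14\|\nabla\phi(z+s)-\nabla\phi(z)\|^2.$$

Expanding gives (i).

For (ii), the tent $t\mapsto\min\{g+t,\ g^++s-t\}$ has integral $\Psi(g,g^+,s)$ on $[0,s]$. Build the corresponding tent on a slightly smaller interval, extend it by constants, and mollify. □

## 3. The three-sequence method and its reduced form

Let $g_k=\nabla f(z_k)$, and let $e_k$ be the error of the gradient estimate.

**Algorithm 1.** Three-sequence variable-metric method

**Input:** $x_0=y_0$, step sizes $\beta<\lambda$, and $r>0$.

For $k=0,1,\dots$:

1. Compute $z_k$ by (1.2), with $\alpha_{k+1}=r/(k+r)$.
2. Obtain the estimate $g_k+e_k$ and set $d_k=H_k(g_k+e_k)$.
3. Compute $x_{k+1}$ and $y_{k+1}$ by (1.2).

Define

$$a_k=\beta d_k,\qquad v_k=z_{k+1}-y_{k+1},\qquad s_k=z_{k+1}-z_k,\qquad T_k=k\|v_{k-1}\|^2,$$

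with the convention $v_{-1}=v_0$. The vector $v_k$ is the momentum part of the step.

**Lemma 3.1.** *Algorithm 1 satisfies $x_k-z_k=(k/r)v_{k-1}$ and*

$$s_k=v_k-a_k,\qquad (k+1+r)v_k=kv_{k-1}-\omega a_k.\tag{3.1}$$

*The second recursion in (3.1) implies*

$$T_{k+1}-T_k+(2r+1)\|v_k\|^2\le-2\omega\langle a_k,v_k\rangle.\tag{3.2}$$

*Put $\vartheta=2\omega/(2r+1)<c-1$, $X=\sum_{k<K}\|a_k\|^2$, and $Z=-\sum_{k<K}\langle a_k,v_k\rangle$. Then*

$$\frac{T_K}{2r+1}+\sum_{k<K}\|v_k\|^2\le\vartheta Z,\qquad 0\le Z\le\vartheta X.\tag{3.3}$$

*Proof.* By (1.2), $v_k=\frac r{k+1+r}(x_{k+1}-y_{k+1})$ and $x_k-z_k=\frac k{k+r}(x_k-y_k)=\frac kr v_{k-1}$. Substituting these into $x_{k+1}-y_{k+1}=x_k-z_k-(c-1)a_k$ gives (3.1).

Write the recursion as

$$-\omega a_k=(1+r)v_k+k(v_k-v_{k-1}).\tag{3.4}$$

Take the inner product with $2v_k$ and use $2\langle v_k-v_{k-1},v_k\rangle\ge\|v_k\|^2-\|v_{k-1}\|^2$. This gives (3.2). Summing gives the first part of (3.3), a Hardy-type inequality. The second part follows from $Z^2\le X\sum_{k<K}\|v_k\|^2\le\vartheta XZ$. □

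**Remark 3.1.** The Schedule-Free method with parameter $m\in(0,1)$ sets $x_{k+1}=x_k-\lambda d_k$ and evaluates gradients at $z_k=(1-m)x_k+\frac m{k+1}\sum_{j\le k}x_j$. Hence

$$x_{k+1}-z_{k+1}=\frac{k+1}{k+2}\,(x_k-z_k-m\lambda d_k).$$

This is Algorithm 1 with $r=1$ and $\beta=(1-m)\lambda$. The indexing in [14] adds one plain gradient step at the start.

## 4. Convergence and complexity analysis

For $h_+<2$, define

$$w=\sqrt{\frac{h_+}{4-h_+}},\qquad u=\min\left\{\sqrt{\frac{h_-}{4-h_-}},\ \frac{w}{1+2w^2}\right\},$$

so that $0<u<w<1$. The rate of Algorithm 1 is governed by

$$\Lambda=\frac{(u+w)^2}{4uw(1-uw)}-1,\qquad p=r(c-1)\Lambda-r-1.\tag{4.1}$$

Informally, $1+\Lambda$ is the largest average factor by which preconditioned gradient steps can amplify a constant drift without a net decrease of $f$. We also set $\theta=4uw/(1-uw)$.

### 4.1. The upper bound

**Lemma 4.1.** *For vectors $g,a,v$, put*

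$$s=v-a,\qquad Y=4g-a,\qquad R=\frac{a-uwY}{w-u}+\frac{w-u}{2uw}\,v.$$

*Then*

$$\langle g,s\rangle+\frac{\|s\|^2}4-\frac{\langle a,v\rangle+\Lambda\|v\|^2}{\theta}=-\frac{\|R\|^2}4-\frac{\langle a-u^2Y,\ w^2Y-a\rangle}{4(w-u)^2}.\tag{4.2}$$

*Proof.* We have $4\langle g,s\rangle+\|s\|^2=\langle Y+v,v-a\rangle$, and

$$\frac4\theta=\frac1{uw}-1,\qquad \frac{4\Lambda}\theta=1+\frac{(w-u)^2}{4u^2w^2}.$$

Four times the left side of (4.2) is therefore

$$-\langle Y,a\rangle-\frac{\langle a-uwY,v\rangle}{uw}-\frac{(w-u)^2}{4u^2w^2}\|v\|^2 .$$

Now substitute $(w-u)^2\langle Y,a\rangle=\|a-uwY\|^2+\langle a-u^2Y,w^2Y-a\rangle$ and complete the square. □

**Lemma 4.2.** *Under Assumption 2.3, there is a quadratic form $P(g,v)$, with coefficients depending only on $h_\pm$, such that*

$$W(z,v):=\theta\,[\,f(z)-f^*+P(\nabla f(z),v)\,]\ge0$$

*has the following property when $L=1$. If $h_-I\preceq A\preceq h_+I$, $a=A\nabla f(z)$, and $z^+=z+v-a$, then*

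$$W(z^+,v)-W(z,v)\le\langle a,v\rangle+\Lambda\|v\|^2.\tag{4.3}$$

*Proof.* Write $g=\nabla f(z)$, $g^+=\nabla f(z^+)$, $D=g^+-g$, and $s=v-a$.

*Case 1: $h_-+h_+\le2$.* We have $a=A(4I-A)^{-1}Y$, and this matrix has spectrum in $[u^2,w^2]$. Hence the last inner product in (4.2) is nonnegative.

Solving the definition of $R$ for $a$ gives $s=\chi v-\rho g-\zeta R$, where

$$\rho=\frac{4uw}{1+uw},\qquad \zeta=\frac{w-u}{1+uw},\qquad \chi=1+\frac{\zeta(w-u)}{2uw}.$$

Take $P(g,v)=\|\rho g-\chi v\|^2/(4\rho)$, so that $W\ge0$. Lemma 2.1 and direct expansion give

$$f(z^+)-f(z)\le\langle g,s\rangle+\tfrac14\|s\|^2+\tfrac12\langle D,s\rangle-\tfrac14\|D\|^2,$$

$$P(g^+,v)-P(g,v)=\tfrac12\langle D,\rho g-\chi v\rangle+\tfrac\rho4\|D\|^2 .$$

Adding these and using (4.2), we obtain

$$\frac{W(z^+,v)-W(z,v)-\langle a,v\rangle-\Lambda\|v\|^2}{\theta}\le-\frac{\|R+\zeta D\|^2}4-\frac{1-\rho-\zeta^2}4\|D\|^2 .$$

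Finally,

$$(1+uw)^2(1-\rho-\zeta^2)=1-u^2-w^2-3u^2w^2.$$

This is nonnegative exactly when $\frac{4u^2}{1+u^2}+\frac{4w^2}{1+w^2}\le2$. The latter sum is at most $h_-+h_+$, so (4.3) holds.

*Case 2: $h_-=h_+=h<2$.* Here $u=w/(1+2w^2)$, which gives $\Lambda=h/(4-h)$ and $\theta=h$. Put $S=4/(4-h)$, $G=g+Sv/4$, and $G^+=g^++Sv/4$. Then $s=Sv-hG$, and

$$\Psi(g,g^+,s)=\frac S2\langle D,v\rangle+\langle G,v\rangle+\Big[\tfrac14\|G^++(1-h)G\|^2-\tfrac12\|G^+\|^2-\tfrac12\|G\|^2\Big].$$

The bracket is nonpositive because $|1-h|\le1$. Also $h\langle G,v\rangle=\langle a,v\rangle+\Lambda\|v\|^2$. Thus (4.3) holds with $P(g,v)=\frac{S^2}8\|v\|^2-\frac S2\langle g,v\rangle$. Since $f(z)-f^*\ge\frac12\|g\|^2$, we have $W\ge\frac h2\|g-\frac S2v\|^2\ge0$. □

Lemma 4.2 limits the work that the gradients can do on the momentum. Inequality (3.2) measures the friction produced by averaging. Their balance gives the exponent $p$.

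**Theorem 4.1.** *Let Assumption 2.3 hold. If $e_k=0$ for all $k$, then Algorithm 1 satisfies*

$$\sum_{k<K}\|\nabla f(z_k)\|^2\le CL\Delta\sum_{k=1}^Kk^{2p}\qquad(K\ge1).\tag{4.4}$$

*If $p<-1/2$, then for arbitrary errors,*

$$\sum_{k<K}\big(\|\nabla f(z_k)\|^2+L^2\|s_k\|^2\big)\le C\Big(L\Delta+\sum_{k<K}\|e_k\|^2\Big).\tag{4.5}$$

*Proof.* Put $A_k=\beta H_k$, $F_k=f(z_k)-f^*$, and $N_k=\|g_k\|+\|v_k\|+\|e_k\|$. By (3.1) and (3.4),

$$\|s_k\|+\|g_{k+1}\|\le CN_k,\qquad \|v_k-v_{k-1}\|\le\frac{CN_k}{k+1}.\tag{4.6}$$

Let $\sigma=h_-(2-h_+)/4$, so that $A_k-\frac12A_k^2\succeq2\sigma I$. Apply the descent lemma to $s_k=-A_kg_k+(v_k-A_ke_k)$ and use Young's inequality. This gives

$$F_{k+1}\le F_k-\sigma\|g_k\|^2+C_0(\|v_k\|^2+\|e_k\|^2),\tag{4.7}$$

where $C_0$ depends only on $h_\pm$.

Next apply Lemma 4.2 with $z=z_k$, $A=A_k$, and $v=v_k-A_ke_k$, so that $z^+=z_{k+1}$. Since $P$ is a quadratic form, (4.6) yields

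$$W(z_{k+1},v_k)-W(z_k,v_{k-1})\le\langle a_k,v_k\rangle+\Lambda\|v_k\|^2+CN_k\|e_k\|+\frac{CN_k^2}{k+1}.$$

Define $E_k=T_k+2\omega W(z_k,v_{k-1})\ge T_k$. Multiply the last inequality by $2\omega$ and add (3.2). The inner products cancel, and $2\omega\Lambda-2r-1=2p+1$. Hence

$$E_{k+1}\le E_k+(2p+1)\|v_k\|^2+CN_k\|e_k\|+\frac{CN_k^2}{k+1}.\tag{4.8}$$

Let $k_0$ be any integer depending only on the parameters. Induction from $\|g_0\|^2\le2\Delta$, using (3.1), (4.6), and (4.7), gives

$$F_k+E_k+N_k^2\le C\Big(\Delta+\sum_{j\le k}\|e_j\|^2\Big)\qquad(k\le k_0).\tag{4.9}$$

*Suppose that $p<-1/2$.* Put $\epsilon=|2p+1|/(2C_0)$ and add $\epsilon$ times (4.7) to (4.8). The coefficients of $\|g_k\|^2$ and $\|v_k\|^2$ are then negative. They absorb $CN_k\|e_k\|$ by Young's inequality, and $CN_k^2/(k+1)$ for large $k$, at the cost of a multiple of $\|e_k\|^2$. Thus there are $\eta>0$ and $k_0$ such that

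$$E_{k+1}+\epsilon F_{k+1}\le E_k+\epsilon F_k-\eta(\|g_k\|^2+\|v_k\|^2)+C\|e_k\|^2\qquad(k\ge k_0).$$

Summing and using (4.6) and (4.9) proves (4.5), and hence (4.4) in this case.

*Suppose that $p\ge-1/2$ and $e_k=0$.* Put $\hat E_k=E_k+C_1F_k/(k+1)$. Choose $C_1$ large enough that (4.7) cancels the multiple of $\|g_k\|^2/(k+1)$ in (4.8). Since $(k+1)\|v_k\|^2\le\hat E_{k+1}$,

$$\hat E_{k+1}\le\hat E_k+\Big(2p+1+\frac C{k+1}\Big)\|v_k\|^2\le\hat E_k+\Big(\frac{2p+1}{k+1}+\frac C{(k+1)^2}\Big)\hat E_{k+1}.$$

Iterate from an index $k_0$ at which the last bracket is below $1/2$. With (4.9), this gives $\hat E_k\le C\Delta k^{2p+1}$ for $k\ge1$. Therefore $\|v_k\|^2\le C\Delta(k+1)^{2p}$, and summing (4.7) proves (4.4). □

### 4.2. The matching lower bound

We now construct a one-dimensional trajectory on which $g_k=\gamma_kv_k$. Call a nonzero number $\gamma\le1/(2h_-)$ a *state*, and define

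$$\ell(\gamma)=\begin{cases}h_+\gamma,&\gamma<0,\\ h_-\gamma,&\gamma>0,\end{cases}\qquad \psi(\gamma)=\Psi\big(\gamma,\gamma,1-\ell(\gamma)\big)=\tfrac14\big(1-\ell(\gamma)\big)\big(1+4\gamma-\ell(\gamma)\big).$$

Every state has $\ell(\gamma)\le1/2$, and every positive state has $\psi(\gamma)>0$.

**Lemma 4.3.** *Let $h_+<2$. There are states $\gamma_{\rm dn}<0<\gamma_{\rm up}$ and $t\in[0,1)$ such that*

$$t\psi(\gamma_{\rm up})+(1-t)\psi(\gamma_{\rm dn})=0,\qquad t\ell(\gamma_{\rm up})+(1-t)\ell(\gamma_{\rm dn})=-\Lambda.\tag{4.10}$$

*Proof.* Use (4.2) with $v=1$, $g=\gamma$, and $a=\ell(\gamma)$. Whenever its right side vanishes,

$$\theta\psi(\gamma)=\ell(\gamma)+\Lambda.\tag{4.11}$$

Define $\gamma_{\rm dn}$ by $\ell(\gamma_{\rm dn})=-(w-u)/(2u)$. Then $a=w^2Y$ and $R=0$, so (4.11) holds. The sign of $\psi(\gamma_{\rm dn})$ is that of $1+Y=1-(w-u)/(2uw^2)$. This is nonpositive, and it is zero exactly when $u=w/(1+2w^2)$. In that case, take $t=0$ and any positive state $\gamma_{\rm up}$.

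Otherwise $u^2=h_-/(4-h_-)$. Define $\gamma_{\rm up}$ by $\ell(\gamma_{\rm up})=(w-u)/(2w)<1/2$. Then $a=u^2Y$ and $R=0$, so (4.11) holds again. Choose $t$ to satisfy the first equation in (4.10). The second then follows from (4.11). □

A mixture of these two states makes no net progress in $f$, but it feeds the momentum at the maximal rate $\Lambda$.

**Theorem 4.2.** *Let $h_+<2$ and $p\ge-1/2$. There is $f\in C^\infty(\mathbb R)$, bounded below and with $|f''|\le L$, with the following property. Run Algorithm 1 from $x_0=0$ with exact gradients, taking $H_k=\bar\mu$ if $f'(z_k)<0$ and $H_k=\underline\mu$ otherwise. Then $\Delta>0$ and*

$$|f'(z_k)|^2\ge C^{-1}L\Delta\,(k+1)^{2p}\qquad\text{for every }k\ge0.\tag{4.12}$$

*If $p\ge0$, then also $f(z_k)\to+\infty$.*

*Proof. Step 1: the states.* Put $\gamma_*=-(1+r)/(\omega h_+)$. Any two states can be joined by a finite chain of states whose consecutive members differ by at most $1/4$. Fix such chains from $\gamma_*$ to $\gamma_{\rm up}$, from $\gamma_{\rm up}$ to $\gamma_{\rm dn}$, and back.

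Let $k_0$ and $B$ be positive integers, chosen below. Set $\gamma_k=\gamma_*$ for $k\le k_0$, follow the chain to $\gamma_{\rm up}$, and then append blocks $j=1,2,\dots$. Block $j$ consists of:

1. $\lfloor tj\rfloor+B$ copies of $\gamma_{\rm up}$, followed by the chain to $\gamma_{\rm dn}$;
2. $j-\lfloor tj\rfloor$ copies of $\gamma_{\rm dn}$, followed by the chain back.

All states lie in a finite set independent of $k_0$ and $B$. Block $j$ has length $j+O(1)$ and begins at an index $k_j\sim j^2/2$.

*Step 2: the trajectory.* Write $\ell_k=\ell(\gamma_k)$. Set $z_0=0$, $v_0=1$, and

$$v_k=\frac{k\,v_{k-1}}{k+1+r+\omega\ell_k}\quad(k\ge1),\qquad g_k=\gamma_kv_k,\qquad z_{k+1}-z_k=s_k=(1-\ell_k)v_k .$$

For $k\le k_0$ we have $1+r+\omega\ell_k=0$ and $v_k=1$. Choose $k_0$ so large that all later denominators are positive and $|\gamma_k|\,|v_k/v_{k-1}-1|<1/4$. Then

$$|g_{k+1}-g_k|<v_k/2\le s_k\qquad(k\ge0).\tag{4.13}$$

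With $a_k=\ell_kv_k$, both equations in (3.1) hold, including at $k=0$. Moreover,

$$\log\frac{v_k}{v_{k-1}}=\frac pk-\omega\,\frac{\ell_k+\Lambda}k+O(k^{-2}).$$

By (4.10), each complete block contributes $O(1)$ to $\sum(\ell_k+\Lambda)$. The partial sums up to index $k$ are therefore $O(\sqrt k)$. Summation by parts shows that $\sum(\ell_k+\Lambda)/k$ converges. Hence $v_k/k^p$ has a finite positive limit. In particular, $z_k\to\infty$.

*Step 3: the function.* Set $f(0)=0$ and $f'=g_0<0$ on $(-\infty,0]$. By (4.13) and Lemma 2.1(ii), we can define $f'$ on each $[z_k,z_{k+1}]$ so that $f\in C^\infty$, $|f''|\le1$, $f'(z_k)=g_k$, and

$$f(z_{k+1})-f(z_k)\ge\Psi(g_k,g_{k+1},s_k)-2^{-k}.$$

Since (3.1) determines the iterates, $(z_k)$ is the trajectory of Algorithm 1 on $f$.

*Step 4: boundedness below.* In this step $j$ is sufficiently large, and $C_2,C_3,C_4$ do not depend on $B$ or $k_0$. Since $k_j\sim j^2/2$ and $k_{j+1}-k_j\sim j$, the recursion for $v_k$ gives

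$$|v_k/v_{k_j}-1|\le C_2/j\qquad(k_j\le k\le k_{j+1}).$$

The function $\Psi$ is homogeneous of degree two. Hence, throughout block $j$,

$$\big|v_{k_j}^{-2}\,\Psi(g_k,g_{k+1},s_k)-\Psi(\gamma_k,\gamma_{k+1},1-\ell_k)\big|\le C_3/j .$$

Apart from a fixed number of indices at the chains, the second term equals $\psi(\gamma_{\rm up})$ on the first run of the block and $\psi(\gamma_{\rm dn})$ on the second. By (4.10), the sum of $\Psi(g_k,g_{k+1},s_k)$ over the block is at least $(B\psi(\gamma_{\rm up})-C_4)v_{k_j}^2$. Because the ascent comes first, the sum over any initial part of the block is at least $-C_4v_{k_j}^2$.

Choose $B$ with $B\psi(\gamma_{\rm up})\ge C_4+1$. Between consecutive nodes, $f$ varies by at most $Cv_k^2$. It follows that

$$f(z)\ge\sum_{i<j}v_{k_i}^2-Cv_{k_j}^2-C\qquad\text{for }z\in[z_{k_j},z_{k_{j+1}}].$$

Here $v_{k_j}^2=\Theta(j^{4p})$. The right side is bounded below if $p<0$, and it tends to $+\infty$ if $p\ge0$.

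Thus $\Delta$ is a finite constant depending only on the parameters, and it is positive because $g_0\ne0$. The finitely many states are nonzero, so $|g_k|=\Theta((k+1)^p)$. This proves (4.12). □

### 4.3. The two thresholds

The rescaling $f\mapsto \tau^2f(\cdot/\tau)$ produces any prescribed $\Delta>0$ in Theorem 4.2. For $p<-1/2$, the order in (4.4) is already attained by $f(x)=Lx^2/2$, where $|g_0|^2=2L\Delta$. We obtain the following classification.

**Corollary 4.1.** *Under Assumption 2.3, with exact gradients and fixed $L$ and $\Delta$, the worst case over objectives and admissible matrices is given by Table 1.*

**Table 1.** Worst-case behavior of Algorithm 1.

| Exponent | $K^{-1}\sum_{k<K}\lVert\nabla f(z_k)\rVert^2$ | Iterations to $\varepsilon$-stationarity |
|---|---|---|
| $p<-1/2$ | $\Theta(K^{-1})$ | $\Theta(\varepsilon^{-2})$ |
| $p=-1/2$ | $\Theta(K^{-1}\log K)$ | $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ |
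| $-1/2<p<0$ | $\Theta(K^{2p})$ | $\Theta(\varepsilon^{1/p})$ |
| $p\ge0$ | $\Theta(K^{2p})$ | never reached for small $\varepsilon$ |

Because (4.12) holds at every iterate, returning the best iterate does not improve the complexities in the last two rows.

**Corollary 4.2.** *Let $r=2$ and $\kappa>1$, and fix the ratio $c$. With exact gradients, all sufficiently small steps guarantee $\varepsilon$-stationarity for every $\varepsilon>0$ if and only if*

$$c<1+\frac{6\sqrt\kappa}{(\sqrt\kappa-1)^2}.$$

*They guarantee complexity $O(\varepsilon^{-2})$ if and only if the same inequality holds with $5$ in place of $6$. When either inequality fails, the corresponding guarantee fails for every $\beta<2/(L\bar\mu)$.*

*Proof.* Let $\Lambda_0=(\sqrt\kappa-1)^2/(4\sqrt\kappa)$. Since $w/u\ge\sqrt\kappa$, we have $\Lambda>(w-u)^2/(4uw)\ge\Lambda_0$. As $\beta\to0$, we have $uw\to0$ and $w/u\to\sqrt\kappa$, so $\Lambda\to\Lambda_0$. Apply Theorems 4.1 and 4.2 with $p=2(c-1)\Lambda-3$. □

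For $c=5/4$, the convergence guarantee is lost exactly when $\kappa+1/\kappa\ge674$. The spectral bounds in [9, Lemmas 5.6 and 5.7] exceed this ratio for every memory $M\ge2$ at the damping value $1/4$ used there.

**Corollary 4.3.** *For $H_k=I$ and $\beta L<2$, Table 1 holds with*

$$p=\frac{r(\lambda-\beta)L}{4-\beta L}-r-1.$$

*In this range, the exact conditions are those of Table 2.*

*Proof.* Case 2 of Lemma 4.2 gives $\Lambda=\beta L/(4-\beta L)$. Solve $p<-1/2$ and $p<0$, using Remark 3.1 for the second row. □

**Table 2.** Sharp conditions without preconditioning, for $\beta L<2$.

| Method | Complexity $O(\varepsilon^{-2})$ | Convergence |
|---|---|---|
| Ghadimi–Lan scheme, $r=2$ | $(4\lambda+\beta)L<20$ | $(2\lambda+\beta)L<12$ |
| Schedule-Free, parameter $m$ | $\lambda L<12/(3-m)$ | $\lambda L<8/(2-m)$ |

## 5. Variance-reduced stochastic quasi-Newton methods

### 5.1. Oracle complexity with a fixed ratio

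Divide the iterations into epochs of length $q$, and compute the full gradient at the first point $\tilde z$ of each epoch. At the other iterations, draw a batch $\mathcal B_k$ of $b$ independent uniform indices, and let $\nabla f_{\mathcal B_k}$ be the mean gradient over the batch. The SVRG and SARAH/SPIDER estimates are, respectively,

$$\nabla f_{\mathcal B_k}(z_k)-\nabla f_{\mathcal B_k}(\tilde z)+\nabla f(\tilde z),\qquad \nabla f_{\mathcal B_k}(z_k)-\nabla f_{\mathcal B_k}(z_{k-1})+(g_{k-1}+e_{k-1}).$$

For SVRG, $\mathbb E\|e_k\|^2\le(L^2/b)\,\mathbb E\|z_k-\tilde z\|^2$ [3]. For SARAH/SPIDER, the error within an epoch is a martingale whose increments have second moments at most $(L^2/b)\,\mathbb E\|s_{k-1}\|^2$ [5]. Summation, with the Cauchy–Schwarz inequality in the first case, gives

$$\sum_{k<K}\mathbb E\|e_k\|^2\le\frac{q^\nu L^2}b\sum_{k<K}\mathbb E\|s_k\|^2,\tag{5.1}$$

where $\nu=2$ for SVRG and $\nu=1$ for SARAH/SPIDER.

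**Theorem 5.1.** *Let Assumption 2.3 hold and $p<-1/2$. Run Algorithm 1 without resetting the momentum. Take $q=\lceil n^{1/(\nu+1)}\rceil$ and $b=\lceil Cq^\nu\rceil$, with $C$ sufficiently large. Then $\varepsilon$-stationarity has oracle cost $O(n+n^{2/3}L\Delta\varepsilon^{-2})$ with SVRG and $O(n+n^{1/2}L\Delta\varepsilon^{-2})$ with SARAH/SPIDER.*

*Proof.* Take expectations in (4.5) and insert (5.1). For the stated $b$, the error term is absorbed by the left side. Hence $K=\lceil CL\Delta\varepsilon^{-2}\rceil$ iterations suffice. They cost at most $n\lceil K/q\rceil+2bK$ component gradients. □

The condition $p<-1/2$ is necessary for the $\varepsilon^{-2}$ dependence, whatever the batch size. Indeed, if every $f_i$ equals the function of Theorem 4.2, both estimators are exact.

### 5.2. Restarting from the aggressive iterate

In [9], each epoch runs Algorithm 1 for $q$ steps with the SVRG estimator. The next epoch resets the counter and starts all three sequences at $x_q$. This restart changes the admissible ratio.

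**Theorem 5.2.** *Let $h_+<2$, and consider the restarted method.*

(i) *There are $\eta,C>0$, depending only on $r,h_-,h_+$, such that $(c-1)^2q\le\eta$ and $b\ge q^2/\eta$ imply $\sum_{k\ge0}\mathbb E\|\nabla f(z_k)\|^2\le CL\Delta$.*

(ii) *Suppose that $(c-1)^2q\,h_+>4(r+1)^2c$. There is $f\in C^\infty(\mathbb R)$, bounded below and with $|f''|\le L$, on which the run with $H_k\equiv\bar\mu$ and exact gradients has a constant nonzero gradient and $f(z_k)\to+\infty$.*

*Thus, for fixed $\beta$, the admissible gap $\lambda-\beta$ has exact order $q^{-1/2}$.*

*Proof.* (i) Take $\eta\le1$. The constants below do not depend on $c$ or $q$. Index one epoch from zero, let $z_q$ be the point that would follow without a restart, and put

$$U=\sum_{k<q}(\|g_k\|^2+\|e_k\|^2).$$

By Lemma 3.1,

$$\sum_{k<q}\|v_k\|^2\le C\eta U,\qquad \|x_q-z_q\|^2=\frac{qT_q}{r^2}\le C\eta U.$$

It follows that $\sum_{k<q}\|s_k\|^2+\|\nabla f(z_q)\|^2\le CU$. The descent lemma then gives $f(x_q)\le f(z_q)+C\sqrt\eta\,U$. Also, (5.1) gives $\sum_{k<q}\mathbb E\|e_k\|^2\le C\eta\,\mathbb EU$. Summing (4.7), we obtain

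$$\mathbb Ef(x_q)\le\mathbb Ef(x_0)-(\sigma-C\sqrt\eta)\,\mathbb EU.$$

Choose $\eta$ with $C\sqrt\eta\le\sigma/2$, and sum over the epochs.

(ii) Suppose that every gradient in an epoch starting at zero equals $-1$. By (3.1), $v_k=\omega h_+/(r+1)$ throughout. The points $z_k$ increase, and

$$x_q=qch_+,\qquad x_q-z_q=\frac{q(c-1)h_+}{r+1}.$$

The hypothesis says precisely that $(x_q-z_q)^2/4>x_q$.

Set $f'=-1$ on $(-\infty,z_q]$. By Lemma 2.1(ii), we can extend $f'$ smoothly to $[z_q,x_q]$, equal to $-1$ near both ends, with $\int_0^{x_q}f'$ arbitrarily close to $(x_q-z_q)^2/4-x_q$. Make this integral positive, and extend $f'$ to $[0,\infty)$ with period $x_q$.

Every epoch is then a translate of the first, and $f$ increases by the same positive amount in each. The function $f$ is bounded below. □

**Remark 5.1.** Part (ii) applies to [9, Algorithm 2] with its own L-BFGS matrices. Let $\varpi,\delta,\tau_{\max}$ be its damping, scaling, and truncation parameters, and take $L=\varpi\delta/(1+\tau_{\max})$.

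In one dimension, every modified secant slope is then at most $\varpi\delta$. The scaling factor equals $\delta$, and the damped slope is exactly $\varpi\delta$. By the secant equation, $H_k=1/(\varpi\delta)$ for all $k\ge1$ and every memory length. We give the same value to $H_0$, which is not specified in [9]. With all $f_i=f$, the algorithm therefore diverges on our example whenever

$$q(\lambda-\beta)^2>36(1+\tau_{\max})\lambda .$$

For any fixed $\lambda>\beta$ and $q=\Theta(n^{1/3})$, this holds for all large $n$. These parameters violate condition (5.34) of [9], so its convergence theorem is not contradicted.

### 5.3. Momentum between the two loops

The example in Theorem 4.2 works because the momentum accumulates gradients weighted by different metrics. We can remove this effect by splitting $H_k=J_kJ_k^T$ around the momentum. A similar square-root splitting appears in Riemannian Hamiltonian sampling [20].

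For L-BFGS with stored pairs $(s_j,\bar y_j)$, put $V_j=I-\bar y_js_j^T/(s_j^T\bar y_j)$. Unrolling the update gives the $d\times(d+M)$ factor

$$J_k=\left[(V_{k-M}\cdots V_{k-1})^TH_{k,0}^{1/2},\ \ \left(\frac{(V_{j+1}\cdots V_{k-1})^Ts_j}{\sqrt{s_j^T\bar y_j}}\right)_{j=k-M}^{k-1}\right],$$

where $H_{k,0}$ is the initial scaling matrix. Pairs that are not yet available contribute identity factors and zero columns. Up to the displayed scalings, the first loop of the two-loop recursion applies $J_k^T$ and the second applies $J_k$. The following method therefore needs one two-loop recursion per step and one extra vector of length $d+M$.

**Algorithm 2.** Momentum between the two loops

**Input:** $z_0=x_0$, $\hat v_{-1}=0$, step sizes $\beta<\lambda$, and $r>0$.

For $k=0,1,\dots$:

1. First loop: $\hat a_k=\beta J_k^T(g_k+e_k)$.
2. Momentum: $\hat v_k=(k\hat v_{k-1}-\omega\hat a_k)/(k+1+r)$.
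3. Second loop: $z_{k+1}=z_k+J_k(\hat v_k-\hat a_k)$.

If $J_k$ is constant, (3.1) shows that Algorithms 1 and 2 produce the same points $z_k$.

**Theorem 5.3.** *Let $\lambda L\bar\mu\le1$, with arbitrary $c>1$ and $\kappa\ge1$. Algorithm 2 satisfies (4.5), and hence the oracle bounds of Theorem 5.1. With exact gradients,*

$$\sum_{k\ge0}\|\nabla f(z_k)\|^2\le\frac{2\Delta}{\beta\underline\mu}.$$

*Proof.* All sums run over $k<K$. Define $X$ and $Z$ as in Lemma 3.1, using $\hat a_k$ and $\hat v_k$. Then (3.3) holds. Put $\Sigma=(X+Z)/\beta$. Since $Z\ge0$,

$$\sum\langle g_k+e_k,s_k\rangle=-\Sigma,\qquad \beta\underline\mu\sum\|g_k+e_k\|^2\le X/\beta\le\Sigma .$$

By (3.3),

$$\sum\|\hat v_k-\hat a_k\|^2\le X+2Z+\vartheta Z\le(1+\vartheta)(X+Z)\le\lambda\Sigma .$$

Hence $\sum\|s_k\|^2\le\bar\mu\lambda\Sigma\le\Sigma$. Summing the descent lemma gives

$$\Sigma/2\le\Delta-\sum\langle e_k,s_k\rangle.$$

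For $e_k=0$, this is the stated bound. In general, $-\langle e_k,s_k\rangle\le\|e_k\|^2+\frac14\|s_k\|^2$ gives $\Sigma\le4(\Delta+\sum\|e_k\|^2)$, which implies (4.5). □

For $H_k=I$ and $r=1$, this bound has the same constant as the deterministic bound of [14]. Theorem 5.3 extends it to changing metrics, for which Corollary 4.2 shows that the original placement of the momentum can fail.

## 6. Conclusions

The exponent (4.1) determines how large the step-size ratio of the three-sequence scheme can be. For small steps and a metric with a large spectral ratio $\kappa$, the admissible relative gap is of order $\kappa^{-1/2}$. Restarting at the aggressive iterate limits the gap to order $q^{-1/2}$. Placing the momentum between the two loops permits every ratio.

Two questions remain open. First, for $\kappa>1$ the matrices in Theorem 4.2 are chosen freely within their spectral bounds. The theorem is therefore sharp for analyses based on those bounds, but we have not shown that an unrestarted L-BFGS run produces such matrices. Second, when $h_-<h_+<2$ and $h_-+h_+>2$, the lower bound still holds, but we have no matching upper bound.
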